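# The Exact Price of Strategy-proofness in Repeated Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study users who share a resource over many rounds, have changing demands, and may adapt their reports to the allocations they have received. We determine how efficient a fair mechanism can be if truthful reporting must be optimal whatever policies the other users follow. Our main tool is a structure theorem for arbitrary repeated allocation problems. Any mechanism in which lying gains $o(T)$ over $T$ rounds behaves, after a suitable negligible warm-up, like a lottery over *serial* rules, in which each user's utility depends only on herself and those ahead of her in a fixed order. This holds even when the mechanism is randomised and users see only their own allocations. For fair division, it gives the optimal long-run loss for all entitlements and demand ranges. With entitlements $e_i$ and unrestricted demands, the loss per round is exactly $\frac12(1-\sum_i e_i^2)$. With $n$ equal users who need at most $\kappa$ times their entitlement, it is asymptotic to $\sqrt{\pi(\kappa-1)/(8n)}$. We also find the exact trade-off between loss and the gain from lying. The optimum is attained by passing unused entitlements along a random order. This mechanism can learn unknown demands from noisy feedback at an additional loss of $\tilde O(n\sqrt T)$.

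**Keywords:** Fair division, Mechanism design, Dominant strategies, Online learning

## 1 Introduction

A shared compute cluster solves a fair division problem afresh whenever its users' demands change. Its operator wants three things. Resources should not sit idle while someone needs them (*efficiency*). Nobody should do worse than with her entitlement alone (*fairness*). Nobody should profit from misreporting (*strategy-proofness*). In a single round, max-min fairness (MMF) achieves all three.

Kandasamy et al. (2020) formulated a multi-round version in which demands are also unknown and must be learned. In their model a user may deviate by an adaptive policy. Strategy-proofness asks that no such policy help her, however the others behave. They give mechanisms with sublinear loss, and ask how fairness and strategy-proofness constrain the loss. Their incentive proofs compare two executions in which the other users' reports are the same. We answer their question when the other users may be adaptive too, so that truthfulness must be a dominant strategy.

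To see the difference, run MMF in each round for two users with equal entitlements. User 1 needs nothing in round 1 and the whole resource afterwards. User 2 has the opposite needs. Suppose user 2 reports truthfully unless she has been given more than half, after which she always claims half. This habit costs her nothing. A truthful user 1 then receives half the resource in each later round. By claiming half in round 1, she would receive all of it.

One might hope to repair this by adding noise, delaying information, keeping credits, or detecting suspicious reports. We show that no repair succeeds, and identify the best that can be done.

1. **Structure.** In any finite repeated allocation problem, with or without money, asymptotic strategy-proofness forces a lottery over serial rules (Theorem 1).
2. **Optimal loss.** No fair and strategy-proof mechanism beats a *relay*, which passes unused entitlements along a random order (Theorem 3). We evaluate the resulting loss in Proposition 4.
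3. **Trade-off.** Relaxing strategy-proofness reduces the loss at an exactly linear rate. Full efficiency requires a gain from lying that is linear in $T$ (Theorem 5).
4. **Learning.** The optimal loss per round is attainable when users do not know their demands (Theorem 6).

Section 2 gives the model and Section 3 states the results. The proofs are in the Appendix.

### Related Work

Incentives under changing demands have been studied by Freeman et al. (2018), Fikioris et al. (2021), Vuppalapati et al. (2023), and Zahedi and Freeman (2026). There, strategy-proofness is defined against fixed sequences of reports, and repeated MMF satisfies it. Another line guarantees each user a fraction of her ideal utility against arbitrary opponents (Fikioris et al., 2023; Lin et al., 2025). Such guarantees do not make truthfulness dominant.

It is well known that opponents who react to what they see can destroy dominance. Rubinstein et al. (2021) and Dobzinski et al. (2022) use such opponents to prove communication lower bounds for one-time allocations with public messages; see also Qiu (2026). We borrow the idea of retaliation. In our setting reports are private, so all signals must pass through allocations that the mechanism controls.

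Theorem 1 resembles the random dictatorship theorem of Gibbard (1977). It is closer still to Satterthwaite and Sonnenschein (1981), who derive a locally acyclic influence relation from smoothness, non-bossiness and a rich preference domain. Sequential mechanisms also arise from strong obvious strategy-proofness (Pycia and Troyan, 2023). We make none of these assumptions: repetition alone forces the hierarchy.

Our proofs adapt two ideas from other areas. One is covert communication that preserves the distribution of innocent traffic (Lampson, 1973; Cachin, 2004). The other is that every bounded sequence is nearly stationary at some scale (Drucker, 2013; Feige et al., 2017). Our demand estimator is a variant of the tree-based estimator of Kandasamy et al. (2020).

## 2 Problem Setup

### 2.1 Fair Division

A resource of size 1 is shared by $n\ge2$ users with entitlements $e_i>0$, where $\sum_i e_i=1$. For a vector $x$ and a set $B$ of users, write $x(B)=\sum_{i\in B}x_i$. Demands and reports lie in a box
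$$\mathcal D=\prod_i[\underline d_i,\overline d_i],\qquad 0\le \underline d_i\le e_i\le\overline d_i\le1 .$$
An allocation is a vector $a\ge0$ with $a([n])\le1$. Its loss is
$$\ell(d,a)=\min\{1,d([n])\}-\sum_i\min(a_i,d_i).$$
This is the smaller of the unused resource and the unmet demand, as in Kandasamy et al. (2020).

User $i$ has a utility $u_i(a_i,d_i)\in[0,1]$, non-decreasing in $a_i$ and constant for $a_i\ge d_i$. We call utilities *linear* if they equal $\min(a_i,d_i)$ or, when demands are positive, $\min(a_i/d_i,1)$. Our lower bounds need only linear utilities. Our mechanism works for all utilities.

We call demands *unrestricted* if $\overline d_i=1$ and $\underline d_i=\zeta e_i$ for some $\zeta\in[0,1)$. In that case we set
$$H=(1-\zeta)\Big(1-\sum_i e_i^2\Big).$$
The main case is $\zeta=0$. A small $\zeta>0$ accommodates models in which loads must be positive.

### 2.2 Repeated Mechanisms

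In round $t$, user $i$ has demand $d_{it}$ and submits a report. A *mechanism* draws a random seed $\omega$ and chooses $a_t$ as a measurable function of $\omega$ and all reports so far. It is not told the horizon, except in Theorem 5(b).

User $i$ observes only $a_{it}$. A *policy* chooses her reports from her own past observations and private randomness. Let $U_{iT}$, $U^\pi_{iT}$ and $U^e_{iT}$ be her total utility over $T$ rounds when she is truthful, follows a policy $\pi$, or uses only her entitlement. Define
$$L_T=\sup\,\mathbb E\sum_{t\le T}\ell(d_t,a_t),\qquad \Phi_T=\max_i\sup\,\mathbb E[U^e_{iT}-U_{iT}],\qquad \Gamma_{iT}=\sup\,\mathbb E[U^\pi_{iT}-U_{iT}].$$
The first two suprema are over fixed demand sequences, with everyone truthful. The third is over user $i$'s demand sequence, her policy $\pi$, and the policies of the others. The others use the same *policies* in the two executions being compared.

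Let $\mathsf{loss}$, $\mathsf{unfair}$ and $\mathsf{gain}_i$ be the limits superior of $L_T/T$, $\Phi_T/T$ and $\Gamma_{iT}/T$. A mechanism is *asymptotically* efficient, fair, or strategy-proof if the corresponding rates are zero. A uniform $o(T)$ bound that holds with probability $1-\delta$ gives a rate of at most $\delta$.

### 2.3 General Environments

Our structure theorem does not rely on fair division. A *finite environment* consists of finite type sets $\Theta_i$, a compact Euclidean set $\mathcal A$ of outcomes $a=(a_1,\dots,a_n)$, and continuous utilities $u_i(a_i,\theta_i)\in[0,1]$. The vector $a_i$ may describe a bundle, a payment or a public decision. Mechanisms, policies and $\mathsf{gain}_i$ are defined as above, with types in place of demands.

A *rule* $g$ maps each profile in $\Theta=\prod_i\Theta_i$ to a distribution on $\mathcal A$. Its value to user $i$ is
$$V_i^g(\theta)=\mathbb E_{a\sim g(\theta)}u_i(a_i,\theta_i).$$
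The distance between two rules is the largest, over $\theta$, of the Wasserstein-1 distance between their distributions, with the $\ell_1$ norm on $\mathcal A$. The space of rules is compact and convex.

**Definition (Serial rule).** A rule $g$ is *serial* if it is strategy-proof in expectation in a single round, and the users can be ordered so that each $V_i^g$ depends only on the types of $i$ and her predecessors.

### 2.4 Feedback Model

When demands are unknown, we follow Kandasamy et al. (2020), with units rescaled. We have $d_{it}=v_{it}\eta_i$, where the user knows her load $v_{it}\in[0,1]$ but not her unit demand $\eta_i\in(0,1]$. She has an unknown non-decreasing payoff $f_i$ and a known threshold $\alpha_i=f_i(\eta_i)$.

After a positive allocation she observes a reward $X_{it}$ with conditional mean $f_i(a_{it}/v_{it})$. Its noise is conditionally $\nu$-sub-Gaussian for a known $\nu\ge0$, and is generated from a random source of her own. She may misreport her threshold, loads and rewards.

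**Assumption 1.** Each $f_i$ is $M$-Lipschitz on $[0,1]$ for a known $M$. For some unknown $G\in(0,M]$, we have $f_i(x)-\alpha_i\ge G(x-\eta_i)$ on $[\eta_i,1]$.

By monotonicity, such a $G$ exists whenever the near-threshold gradient of Kandasamy et al. is positive.

Lower bounds for Section 2.2 also apply to learning mechanisms. Fix noiseless payoffs with $\eta_i=1$, so that loads equal demands. Let each user state her true threshold, and report the reward $f_i(a_{it}/v)$ whenever she has reported the load $v$. A learning mechanism then becomes a mechanism in the sense of Section 2.2.

## 3 Mechanisms & Theoretical Results

Given an order $\sigma$ of the users, the *relay* visits them in that order and sets
$$c_i=e_i+\sum_{j\text{ before }i}(e_j-a_j),\qquad a_i=\min(c_i,d_i).$$
Thus each user may take her entitlement and whatever her predecessors left. By Lemma 7, its loss is
$$\ell_\sigma(d)=\max_P\{d(P)-e(P)\}-(d([n])-1)^+,\tag{1}$$
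where $P$ ranges over the prefixes of $\sigma$, including $\emptyset$ and $[n]$. Define
$$\ell^\star=\min_p\max_{d\in\mathcal D}\mathbb E_{\sigma\sim p}\,\ell_\sigma(d),\qquad \ell^{\rm det}=\min_\sigma\max_{d\in\mathcal D}\ell_\sigma(d),$$
where $p$ ranges over distributions on orders. Table 1 collects our results for fair division.

| Setting | Optimal loss per round | Attained by |
|---|---|---|
| Any $\mathcal D$ | $\ell^\star$ | Relay in a random order |
| Unrestricted demands | $H/2$ | Relay in a random cyclic shift |
| Unrestricted, deterministic mechanisms | $(1-\zeta)(1-\max_i e_i)$ | Relay, largest entitlement first |
| $e_i=1/n$, demands in $[0,\kappa/n]$ | $\sim\sqrt{\pi(\kappa-1)/(8n)}$ | Relay in a uniform order |
| Unrestricted, $\sum_i e_i\,\mathsf{gain}_i\le x\le H$ | $(H-x)/2$ | Coin flip between relay and MMF |

*Table 1: Optimal loss among asymptotically fair mechanisms. The first four rows require asymptotic strategy-proofness. The last row is for known demands and utilities $\min(a_i,d_i)$.*

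### 3.1 The Structure of Strategy-proof Mechanisms

A mechanism need not behave in the same way at all times, so we first say how to extract a rule from it. A *$\rho$-warm-up beyond $T_0$* is a finitely supported random pair $(h,t)$, independent of the seed. Here $t\ge T_0$, and $h$ is a sequence of report profiles of length $|h|\le\rho t$.

The warm-up *induces* the following rule. On input $\theta$, feed the mechanism $h$, then $\theta$ in each of the rounds $|h|+1,\dots,t$. Return the outcome of one of these rounds, chosen uniformly. Since $h$ is short, the induced rule inherits the mechanism's worst-case long-run guarantees.

**Theorem 1.** *For every finite environment and $\rho\in(0,1)$ there is an $\epsilon>0$ with the following property. Suppose a mechanism has $\mathsf{gain}_i<\epsilon$ for all $i$. Then, for every $T_0$, some $\rho$-warm-up beyond $T_0$ induces a rule within distance $\rho$ of a lottery over serial rules. If the mechanism is deterministic, the lottery can be taken to be a single serial rule.*

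For deterministic rules this yields a characterisation. A mechanism *tracks* $g:\Theta\to\mathcal A$ if
$$\mathbb E\sum_{t\le T}\|a_t-g(\theta_t)\|_1=o(T)$$
uniformly over report sequences. Call $g$ *tie-free* if, for each $i$, the pair $(\theta_i,V_i^g(\theta))$ determines $g_i(\theta)$.

**Corollary 2.** *If an asymptotically strategy-proof mechanism tracks a deterministic rule $g$, then $g$ is serial. Conversely, if $g$ is serial and tie-free, applying it in every round gives $\Gamma_{iT}=0$ for all $i$ and $T$.*

In particular, no rule in which two users can affect each other's values can be tracked. This excludes MMF, dominant resource fairness, the second-price auction, and majority voting among three voters.

### 3.2 The Optimal Loss

**Theorem 3.** *Fix the entitlements, a box $\mathcal D$ and linear utilities. For every $\rho>0$ there is an $\epsilon>0$ such that every mechanism with $\mathsf{unfair}<\epsilon$ and $\max_i\mathsf{gain}_i<\epsilon$ satisfies*
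$$\mathsf{loss}\ge\ell^\star-\rho .$$
*For deterministic mechanisms, $\ell^\star$ may be replaced by $\ell^{\rm det}$.*

Hence asymptotic fairness and strategy-proofness force $\mathsf{loss}\ge\ell^\star$. Theorem 6 will attain this bound. We next evaluate it.

**Proposition 4.**

*(a) For unrestricted demands, $\ell^\star=H/2$ and $\ell^{\rm det}=(1-\zeta)(1-\max_i e_i)$. It is optimal to choose the order $(k,k+1,\dots,n,1,\dots,k-1)$ with probability $e_k$.*

*(b) Let $e_i=1/n$ and $\mathcal D=[0,\kappa/n]^n$ with $1<\kappa\le n$. A uniformly random order is optimal, and*
$$\ell^\star\le\frac\pi4\sqrt{\frac{\kappa-1}{n-1}},\qquad \lim_{n\to\infty}\sqrt n\,\ell^\star=\sqrt{\frac{\pi(\kappa-1)}8}\quad\text{for fixed }\kappa .$$

With equal entitlements and unrestricted demands, a deterministic mechanism therefore has no better worst case than a static partition. Randomisation halves that loss. Large systems with moderate demands fare much better: for $n=1000$ and $\kappa=2$, the asymptotic formula gives a loss of about 2%.

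The next theorem allows a large gain from lying, and also treats finite horizons.

**Theorem 5.** *Let demands be unrestricted and utilities linear.*

*(a) Every asymptotically fair mechanism satisfies*
$$2\,\mathsf{loss}+\sum_i e_i\,\mathsf{gain}_i\ \ge\ H .$$
*For utilities $\min(a_i,d_i)$, equality is attainable with any value of $\mathsf{loss}$ in $[0,H/2]$.*

*(b) Suppose a mechanism always gives each user at least the smaller of her report and her entitlement. Then, even if it knows $T$,*
$$L_T+\sum_i e_i\Gamma_{iT}\ \ge\ \tfrac12HT-C_nT^{4/5},$$
*where $C_n$ depends only on $n$.*

For equal entitlements and $\zeta=0$, every asymptotically efficient and fair mechanism thus lets some user gain $1-1/n$ per round. No mechanism that honours entitlements in each round can allow more. Part (a) also shows that the strategy-proofness guarantees of Kandasamy et al. (2020) cannot extend to adaptive opponents. It does not conflict with them when the other users' reports are held fixed.

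### 3.3 Learning Demands

To learn, we run the relay on upper confidence bounds for the demands. Let
$$\beta_t=\nu\sqrt{2\log(8nt^4/\delta)}.$$
Let $\mathcal I_t$ be the set of dyadic intervals $I=(l_I,r_I]\subseteq(0,1]$ of width at least $1/t$. Let $N_{it}(I)$ count the rounds $s<t$ with $a_{is}/v_{is}\in I$, and let $\bar X_{it}(I)$ be the mean reported reward in those rounds. When $N_{it}(I)\ge1$, set
$$\psi_{it}(I)=\bar X_{it}(I)-\alpha_i-\beta_t/\sqrt{N_{it}(I)}.$$
Define $\bar\eta_{it}$ by clipping the following quantity to $[0,1]$, with $\min\emptyset=1$:
$$\min\big\{r_I-\psi_{it}(I)/M:\ I\in\mathcal I_t,\ N_{it}(I)\ge1,\ \psi_{it}(I)>0\big\}.\tag{2}$$

> **Algorithm 1** (Relay-Learn)
>
> 1. Draw one order $\sigma$ from a distribution attaining $\ell^\star$. Collect the thresholds $\alpha_i$.
> 2. For $t=1,2,\dots$:
>    - Collect the loads $v_{it}$ and compute $\bar\eta_{it}$ from (2).
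>    - Allocate by the relay in order $\sigma$, with claims $v_{it}\bar\eta_{it}$.
>    - Record $(a_{it}/v_{it},X_{it})$ for each user with $a_{it}>0$.

**Theorem 6.** *Let Assumption 1 hold and let $\delta\in(0,1)$. Under Algorithm 1, whatever policies the others follow, with probability at least $1-\delta$ a truthful user $i$ has*
$$U_{iT}\ge U^e_{iT}\quad\text{and}\quad U_{iT}\ge U^\pi_{iT}\qquad\text{for all }T\text{ and all }\pi .$$
*Moreover, for all $T$ we have $\Phi_T\le\delta$, $\Gamma_{iT}\le\delta$, and*
$$L_T\le\ell^\star T+n\Big(51\,\beta_T\sqrt{MT/G^3}+36\,\frac MG\log_2(2T)+2\Big).$$
*With known demands, the relay in the same random order has $\Phi_T=\Gamma_{iT}=0$ and $L_T\le\ell^\star T$.*

The cost of learning has the same order in $n$ and $T$ as the nonparametric rate that Kandasamy et al. obtain without an incentive guarantee. No exploration phases are needed, and the order may be announced.

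### 3.4 Proof Sketches & Discussion

If user $k$'s report affects user $j$'s utility, then $k$ can send $j$ a message. She reports one of two random sequences, and $j$ tests her allocations for correlation with one of them. The two sequences have the same distribution, so the mechanism cannot tell that a message was sent.

For Theorem 1, we find a stretch of time over which the mechanism's average behaviour is stable. Suppose influence runs around a cycle during this stretch. A user on the cycle first checks that a particular report by her predecessor on the cycle would help her. She then sends a request around the cycle, and profits when it is granted. Hence cycles must be rare.

For Theorem 5, we count channels. To benefit from $i$'s spare entitlement, $j$ must be able to hear $i$. But if $j$ hears $i$, she can punish truthful behaviour by withholding her own spare entitlement. Each ordered pair of users therefore contributes either to the loss or to a threat. The threats are costless to carry out, since retaliating users merely claim entitlements they do not need.

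The results have limits. The constants in Theorem 1 come from compactness, and its proof uses very long horizons. Theorem 5(b) has a polynomial rate, but $C_n$ is exponential in $n$. The lower bounds concern worst-case demands and opponents. Theorem 6 requires that users learn about one another only through their own allocations.

## 4 Conclusion

In a repeated mechanism, an allocation carries information as well as resources. Truthfulness is dominant only if that information cannot return to affect its sender. For fair division, this makes a random relay optimal and fixes the price of strategy-proofness exactly, whether or not demands are known. It remains open whether knowing the horizon helps for general demand ranges, and exactly which randomised rules can be implemented.

# Appendix

Appendix A analyses the relay. Appendix B develops the tools for the lower bounds. Appendices C, D and E prove the results of Sections 3.1, 3.2 and 3.3.

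## A Properties of the Relay and Proof of Proposition 4

**Lemma 7.** *On any claims $d\ge0$, the relay allocates a total of $\min_P\{e(P)+d(P^c)\}$, where $P$ ranges over prefixes. Consequently (1) holds.*

*Proof.* Number the users in order, and let $A_k$ be the total given to the first $k$. Then $A_0=0$ and $A_k=\min\{e([k]),A_{k-1}+d_k\}$. Induction gives the formula. Nobody receives more than her claim, so subtracting this total from $\min\{1,d([n])\}$ gives (1). ∎

**Proof of Proposition 4.** It suffices to maximise over *balanced* profiles, those with $d([n])=1$. If $d([n])>1$, lowering demands within $\mathcal D$ until they balance cannot increase the total allocated. If $d([n])<1$, raising them until they balance cannot decrease (1). In both cases the loss weakly increases for every $\sigma$.

*(a)* Let $d$ be balanced and put $S_k=\sum_{i\le k}(d_i-e_i)$, so $S_0=S_n=0$. The cyclic shift starting at $k$ has loss $\max_jS_j-S_{k-1}$. Relabel the users cyclically so that $\max_jS_j=0$. The expected loss is then
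$$\sum_k e_k(-S_{k-1})\le(1-\zeta)\sum_{i<k}e_ie_k=H/2 .$$

Conversely, let $d^j$ be the profile in which $j$ demands 1 and each other user $i$ demands $\zeta e_i$. Then $\ell_\sigma(d^j)=(1-\zeta)\,e(\{i\text{ after }j\})$. Hence $\sum_je_j\ell_\sigma(d^j)=H/2$ for every $\sigma$, and $\ell^\star=H/2$.

Now fix an order with first user $j$. For balanced $d$ and a non-empty prefix $P$,
$$d(P)-e(P)=e(P^c)-d(P^c)\le(1-\zeta)(1-e_j).$$
The profile $d^j$ attains this loss, which gives $\ell^{\rm det}$.

*(b)* The worst-case loss is convex in $p$ and invariant under relabelling, so the uniform distribution is optimal. For balanced $d$, let $S_k$ be the partial sums of $d_i-1/n$ in a uniformly random order. Kac's identity (Kac, 1954; Spitzer, 1956) states that, for any real numbers in uniformly random order,
$$\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\frac{\mathbb ES_k^+}{k}.\tag{3}$$
Here $\mathbb ES_k=0$ and $\frac1n\sum_i(d_i-1/n)^2\le(\kappa-1)/n^2$. The variance formula for sampling without replacement gives
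$$\mathbb ES_k^+\le\tfrac12\sqrt{\operatorname{Var}S_k}\le\frac1{2n}\sqrt{\frac{(\kappa-1)k(n-k)}{n-1}}.\tag{4}$$
The upper bound follows from
$$\sum_{k=1}^n\sqrt{(n-k)/k}\le n\int_0^1\sqrt{(1-x)/x}\,dx=n\pi/2.$$

The left side of (3) is convex in $d$, so it is maximised at a vertex of the balanced polytope. At a vertex, $\lfloor n/\kappa\rfloor$ coordinates equal $\kappa/n$ and at most one other is non-zero. If $k/n\to x\in(0,1)$, the central limit theorem for the hypergeometric distribution gives
$$\sqrt n\,S_k\Rightarrow N\big(0,(\kappa-1)x(1-x)\big).$$
Second moments are bounded, so the means of the positive parts converge. By (3), (4) and dominated convergence,
$$\sqrt n\,\ell^\star\to\int_0^1\frac1x\sqrt{\frac{(\kappa-1)x(1-x)}{2\pi}}\,dx=\sqrt{\frac{\pi(\kappa-1)}8}.\qquad∎$$

## B Some Intermediate Results

### B.1 Periods and Links

Fix a finite environment and a mechanism. Given times $0=t_0<t_1<\cdots$, *period* $b$ consists of the $\tau_b=t_b-t_{b-1}$ rounds ending at $t_b$. In all our constructions, reports are constant within a period. A *window* is a set of consecutive periods.

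Let $\mu$ be a distribution on $\Theta$ with smallest probability $\mu_{\min}>0$. In the *reference experiment*, the report profiles $R_1,R_2,\dots$ of the periods are i.i.d. from $\mu$ and independent of $\omega$.

Let $g_b(\theta)$ be the empirical distribution of the outcomes in period $b$ when the seed is $\omega$, the earlier profiles are $R_{<b}$, and $\theta$ is reported in period $b$. Thus $g_b$ is a random rule determined by $(\omega,R_{<b})$. For a window $W$, put $g_W=|W|^{-1}\sum_{b\in W}g_b$.

A *link from $k$ to $j$* is a tuple $\lambda=(k,j,\theta,\theta')$, where the profiles $\theta,\theta'$ differ exactly in coordinate $k$. We allow $k=j$. Let $\Lambda$ be the finite set of links. The *strength* of $\lambda$ in a rule $g$ is
$$D_\lambda(g)=\mathbb E_{g(\theta')}u_j(a_j,\theta_j)-\mathbb E_{g(\theta)}u_j(a_j,\theta_j)\in[-1,1].$$
It is affine and continuous in $g$.

Let $y_b$ be the average of $u_j(a_{jt},\theta_j)$ over period $b$. For a sequence $z$ of profiles, define
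$$\widehat D_\lambda(W,z)=\frac1{|W|}\sum_{b\in W}\Big(\frac{\mathbf 1[z_b=\theta']}{\mu(\theta')}-\frac{\mathbf 1[z_b=\theta]}{\mu(\theta)}\Big)y_b .$$
User $j$ can compute this from $z$ and her own allocations.

**Lemma 8.** *Let $\xi^2\ge2/(|W|\mu_{\min})$. In the reference experiment, obtain $R'_b$ from $R_b$, independently for each $b\in W$, by redrawing coordinate $k$ from $\mu(\cdot\mid R_{b,-k})$. Then, for every link $\lambda$ from $k$,*
$$\mathbb E\big(\widehat D_\lambda(W,R)-D_\lambda(g_W)\big)^2\le\xi^2,\qquad \mathbb E\,\widehat D_\lambda(W,R')^2\le\xi^2 .$$

*Proof.* Both $R_b$ and $R'_b$ have law $\mu$, so every summand has second moment at most $2/\mu_{\min}$.

For $z=R$, summand $b$ has conditional mean $D_\lambda(g_b)$ given $(\omega,R_{<b})$. The centred summands are martingale differences and hence orthogonal.

For $z=R'$, condition on $(\omega,R)$. The summands are then independent. Each has mean zero, because both weighted indicators have conditional mean $\mathbf 1[R_{b,-k}=\theta_{-k}]/\mu(\theta_{-k})$. So these summands are orthogonal too. ∎

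### B.2 Covert Transmissions

Draw a *script* $Z_1,Z_2,\dots$ i.i.d. from $\mu$, independently of $\omega$. Unless told otherwise, each user reports her coordinate of the script.

A *transmission by $k$ over $W$* uses a *codeword* $(Z'_b)_{b\in W}$, obtained from the script by redrawing coordinate $k$ as in Lemma 8. Before $W$, user $k$ decides either to *speak*, reporting $Z'_{b,k}$ throughout $W$, or to stay *silent*, reporting $Z_{b,k}$. Her decision may depend only on her allocations, the script and the codewords in earlier periods. Given a threshold $\gamma>0$, the receiver of a link $\lambda$ from $k$ *hears* on $\lambda$ if $\widehat D_\lambda(W,Z')\ge\gamma$.

The script and codewords are built into the policies. For each realisation they define deterministic policies and a fixed type sequence, to which the bound $\Gamma_{iT}$ applies. The bound therefore applies on average as well. No communication outside the mechanism is used.

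**Lemma 9.** *Consider transmissions over disjoint windows, and let $R$ be the reported profiles. Then $(\omega,R)$ has the reference law. For a transmission by $k$ over $W$, a link $\lambda$ from $k$, and $\xi$ as in Lemma 8:*

*(i) if $k$ speaks, the receiver hears on $\lambda$ exactly when $\widehat D_\lambda(W,R)\ge\gamma$;*

*(ii) the probability that $k$ is silent and the receiver hears on $\lambda$ is at most $\xi^2/\gamma^2$.*

*Proof.* For $b\in W$, let $R'_b$ be the member of the pair $(Z_b,Z'_b)$ that is not reported. These pairs are independent of $\omega$ and of all earlier periods, and their law is unchanged by swapping. So, conditionally on the past and whatever $k$ decides, $(R_b,R'_b)_{b\in W}$ has the law in Lemma 8. Induction over the windows gives the first claim.

If $k$ speaks, then $Z'=R$ on $W$, which gives (i). If she is silent, then $Z'=R'$, and (ii) follows from Lemma 8 and Markov's inequality. ∎

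We call the event in (ii) a *false alarm*.

### B.3 Warm-ups Inherit Guarantees

Consider fair division with linear utilities on a finite grid $\Theta\subset\mathcal D$. For a rule $g$, define
$$\ell(d,g)=\mathbb E_{g(d)}\ell(d,a),\qquad \phi(g)=\sum_{d\in\Theta}\ \sum_{k:\,d_k\le e_k}\mathbb E_{g(d)}(d_k-a_k)^+ .$$
Both are affine in $g$. They are $1$-Lipschitz and $|\Theta|$-Lipschitz, respectively.

**Lemma 10.** *Fix a mechanism and $\rho\in(0,1)$. If $T_0$ is large enough, every rule $g$ induced by a $\rho$-warm-up beyond $T_0$ satisfies*
$$\max_{d\in\Theta}\ell(d,g)\le\mathsf{loss}+2\rho,\qquad\phi(g)\le n|\Theta|(\mathsf{unfair}+3\rho).$$

*Proof.* Take $T_0$ so that $L_t\le(\mathsf{loss}+\rho)t$ and $\Phi_t\le(\mathsf{unfair}+\rho)t$ for $t\ge T_0$. By averaging, we may assume $(h,t)$ is fixed. Regard $h,d,\dots,d$ as the true demands.

Losses are non-negative, so $(1-\rho)\ell(d,g)\le\mathsf{loss}+\rho$. Since $\ell(d,g)\le1$, the first bound follows.

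If $d_k\le e_k$, then $u_k(e_k,d_k)-u_k(a_k,d_k)\ge(d_k-a_k)^+$. Each round of $h$ contributes at least $-1$ to $U^e_{kt}-U_{kt}$. Thus $x=\mathbb E_{g(d)}(d_k-a_k)^+\le1$ satisfies $(1-\rho)x-\rho\le\mathsf{unfair}+\rho$. Summing over $d$ and $k$ gives the second bound. ∎

## C Proofs of Results in Section 3.1

### C.1 Proof of Theorem 1

**Step 1: Cycles.** A *cycle* is a sequence of links $\lambda_1,\dots,\lambda_r$ with $1\le r\le n$. Here $\lambda_s$ goes from $i_{s-1}$ to $i_s$, the users $i_0,\dots,i_{r-1}$ are distinct, and $i_r=i_0$. There are finitely many cycles.

A link from $j$ to herself has positive strength exactly when it describes a profitable misreport. For $k\ne j$, some link from $k$ to $j$ has positive strength exactly when $V_j^g$ depends on $\theta_k$. By topological sorting, a rule is serial if and only if no cycle has all its strengths positive.

The set $\mathcal S$ of serial rules is therefore closed. It is non-empty, since it contains the constant rules. By compactness, there is a $\gamma>0$ such that every rule at distance at least $\rho/2$ from $\mathcal S$ has a cycle with all strengths at least $2\gamma$.

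Let $\xi\in(0,\min\{\rho,1/2\})$ be a number to be chosen in Step 4, and set $\epsilon=\xi$. Increase $T_0$ to a positive integer such that $\Gamma_{it}\le\xi t$ for all $i$ and $t\ge T_0$. Let $\mu$ be uniform. For $b\ge1$ set $t_b=T_0q^b$, where $q=\lceil1/\xi\rceil$. Then $t_{b-1}\le\xi t_b$ and $\tau_b\ge t_b/2$, so
$$(\Gamma_{i,t_b}+t_{b-1})/\tau_b\le4\xi .\tag{5}$$

**Step 2: A stable window.** Choose integers $m\ge2|\Theta|/\xi^2$ and $K\ge\max\{1,(n+1)|\Lambda|/\xi^2\}$. Split the first $m(n+1)^K$ periods into $n+1$ equal windows, and repeat the splitting to depth $K$.

Let $W^{(k)}$ be the depth-$k$ window containing an independent, uniformly random period. Given $(\omega,R)$, the sequence $D_\lambda(g_{W^{(k)}})$ is a martingale in $[-1,1]$. Hence
$$\sum_{k=0}^{K-1}\sum_{\lambda\in\Lambda}\mathbb E\big(D_\lambda(g_{W^{(k+1)}})-D_\lambda(g_{W^{(k)}})\big)^2\le|\Lambda| .$$
By averaging, some fixed window $W$, with consecutive children $W_0,\dots,W_n$, satisfies
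$$\frac1{n+1}\sum_{s=0}^n\sum_{\lambda\in\Lambda}\mathbb E\big(D_\lambda(g_{W_s})-D_\lambda(g_W)\big)^2\le\frac{|\Lambda|}K .$$
Write $\widehat D_{\lambda,s}=\widehat D_\lambda(W_s,R)$. Each child has at least $m$ periods. Together with Lemma 8, this gives, for all $\lambda$ and $s$,
$$\mathbb E|D_\lambda(g_{W_s})-D_\lambda(g_W)|\le\xi,\qquad\mathbb E|\widehat D_{\lambda,s}-D_\lambda(g_W)|\le2\xi .\tag{6}$$

**Step 3: Exploiting a cycle.** Fix a cycle. Put $i=i_0$ and write $\lambda_r=(i_{r-1},i,\theta,\theta')$. Define the event
$$E=\{\widehat D_{\lambda_r,0}\ge\gamma\}\cap\bigcap_{s=1}^{r-1}\{\widehat D_{\lambda_s,s}\ge\gamma\}.$$
It is determined by $\omega$ and the reports before $W_r$.

Fix a period $b\in W_r$. User $i$'s true type is her coordinate of the script before period $b$, and is $\theta_i$ in period $b$. Consider the following policies, in which users may become *active*.

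- At the end of $W_0$, user $i$ becomes active if $\widehat D_{\lambda_r,0}\ge\gamma$. She can check this because everyone follows the script in $W_0$.
- For $s=1,\dots,r-1$, user $i_{s-1}$ transmits over $W_s$, speaking exactly when she is active. User $i_s$ becomes active if she hears on $\lambda_s$.
- In period $b$, everyone reports her coordinate of $\theta$, except that $i_{r-1}$ reports her coordinate of $\theta'$ if she is active.

Call this the *deviating run*. In the *truthful run*, user $i$ never becomes active and the other policies are unchanged. She then reports her true types throughout. When $r=1$ there are no transmissions, and $i_{r-1}$ is $i$ herself.

Let $J$ indicate that $i_{r-1}$ is active. User $i$'s average utility in period $b$ is
$$V_i^{g_b}(\theta)+J\,D_{\lambda_r}(g_b).$$
By Lemma 9, $(\omega,R_{<b})$ has the reference law in both runs. So the first term has the same expectation in both.

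In each run, a false alarm on one of $\lambda_1,\dots,\lambda_{r-1}$ has probability at most $n\xi^2/\gamma^2$. Without one, $J=\mathbf 1_E$ in the deviating run and $J=0$ in the truthful run. Deviating costs at most $t_{b-1}$ before period $b$. Therefore
$$\Gamma_{i,t_b}\ge\tau_b\big(\mathbb E[\mathbf 1_ED_{\lambda_r}(g_b)]-2n\xi^2/\gamma^2\big)-t_{b-1},$$
where the expectation is in the reference experiment. Applying (5) and averaging over $b\in W_r$ gives
$$\mathbb E[\mathbf 1_ED_{\lambda_r}(g_{W_r})]\le4\xi+2n\xi^2/\gamma^2 .$$
By (6), $\mathbb E|\widehat D_{\lambda_r,0}-D_{\lambda_r}(g_{W_r})|\le3\xi$. Hence
$$\gamma\,\mathbb P(E)\le\mathbb E[\mathbf 1_E\widehat D_{\lambda_r,0}]\le7\xi+2n\xi^2/\gamma^2 .$$

**Step 4: Conclusion.** Suppose all strengths of the cycle in $g_W$ are at least $2\gamma$, but $E$ fails. Then one of the $r$ statistics defining $E$ is more than $\gamma$ below the corresponding strength. By (6), this has probability at most $2n\xi/\gamma$. Thus
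$$\mathbb P\Big(\min_sD_{\lambda_s}(g_W)\ge2\gamma\Big)\le\frac{(7+2n)\xi}\gamma+\frac{2n\xi^2}{\gamma^3}.$$
Take a union bound over cycles and use Step 1. The space of rules has finite diameter. So for $\xi$ small enough, depending only on the environment and $\rho$,
$$\mathbb E\operatorname{dist}(g_W,\mathcal S)<\rho .$$

By Kantorovich–Rubinstein duality the distance comes from a norm. Jensen's inequality then gives $\operatorname{dist}(\mathbb Eg_W,\operatorname{conv}\mathcal S)<\rho$. The rule $\mathbb Eg_W$ is induced by a $\rho$-warm-up: choose $b$ uniformly in $W$, let $h$ consist of the reports $R_{<b}$ over their periods, and set $t=t_b$.

If the mechanism is deterministic, $g_W$ depends only on $R$. Fix a realisation with $\operatorname{dist}(g_W,\mathcal S)<\rho$ and use it in the same warm-up. ∎

### C.2 Proof of Corollary 2

Suppose the mechanism tracks $g$, and fix $\rho\le1/2$. For large $T_0$, every $\rho$-warm-up beyond $T_0$ induces a rule within $\rho$ of $g$. By Theorem 1, some lottery over serial rules is within $2\rho$ of $g$.

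The Wasserstein distance to a point mass is affine. Summing over profiles, we find that one rule in the lottery is within $2\rho|\Theta|$ of $g$. Since $\rho$ is arbitrary and $\mathcal S$ is closed, $g$ is serial.

Conversely, let $g$ be serial and tie-free. Each user's allocation then depends only on her report and those of her predecessors. By induction on rounds, the allocations and reports of $i$'s predecessors do not depend on $i$'s policy. Single-round strategy-proofness now makes truthfulness optimal in every round. ∎

## D Proofs of Results in Section 3.2

### D.1 Proof of Theorem 3

**Lemma 11.** *Let $\Theta$ be a product grid containing $e$, and let utilities be linear. If $g$ is serial with order $\sigma$, then $\ell(d,g)\ge\ell_\sigma(d)-\phi(g)$ for all $d\in\Theta$.*

*Proof.* Let $x_i(d)=\mathbb E_{g(d)}\min(a_i,d_i)$. By linearity of utilities, $x_i$ depends only on the demands of $i$ and her predecessors. For a prefix $P$, let $d'=(d_P,e_{P^c})$. Feasibility gives
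$$\sum_{i\in P}x_i(d)=\sum_{i\in P}x_i(d')\le1-\sum_{k\notin P}x_k(d')\le e(P)+\phi(g).$$
Hence $\sum_ix_i(d)\le e(P)+d(P^c)+\phi(g)$. Minimise over $P$ and apply Lemma 7. ∎

Choose a product grid $\Theta\subset\mathcal D$ that contains $e$ and comes within $\ell_1$ distance $\rho/4$ of every point of $\mathcal D$. By (1), $\ell_\sigma$ is 2-Lipschitz. So every distribution $p$ on orders satisfies
$$\max_{d\in\Theta}\mathbb E_{\sigma\sim p}\ell_\sigma(d)\ge\ell^\star-\rho/2 .$$

Apply Theorem 1 on $\Theta$ with a small precision $\rho'$ and a large $T_0$. It gives an induced rule $g$ within $\rho'$ of a lottery $\tilde g$ over serial rules. Average Lemma 11 over this lottery, then use the Lipschitz bounds and Lemma 10:
$$\ell^\star-\rho/2\le\max_{d\in\Theta}\ell(d,\tilde g)+\phi(\tilde g)\le\mathsf{loss}+3\rho'+n|\Theta|(\epsilon+4\rho').$$
Choose $\rho'$ and then $\epsilon$ small enough that the last two terms total at most $\rho/2$. For a deterministic mechanism, $\tilde g$ is a single serial rule, and the same argument gives $\ell^{\rm det}$. ∎

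### D.2 Proof of Theorem 5

Let $\Theta_i=\{\zeta e_i,e_i,1\}$. For $j\notin B$, let $d^{j,B}$ be the profile in which $j$ reports 1, users in $B$ report their entitlements, and each remaining user $k$ reports $\zeta e_k$. Write
$$d^j=d^{j,\emptyset},\qquad\bar\ell(g)=\sum_je_j\ell(d^j,g),\qquad\bar\Gamma_t=\sum_ie_i\Gamma_{it}.$$

**Lemma 12.** *Let $W$ be a window covering $w$ rounds, and let $b$ be the next period. Put $\xi^2=2/(|W|\mu_{\min})$. In the reference experiment,*
$$\mathbb E\bar\ell(g_W)+\mathbb E\bar\ell(g_b)+\frac{\bar\Gamma_{t_b}+w}{\tau_b}\ \ge\ H-\mathbb E\phi(g_W)-\mathbb E\phi(g_b)-(n+2|\Lambda|)\xi^{2/3}.$$

*Proof.* The claim is trivial if $\xi>1$. Otherwise set $\gamma=\xi^{2/3}$ and $\bar a_j=1-\zeta(1-e_j)$. Since $u_j(a_j,1)=a_j$, feasibility and the definition of the loss give, for every rule $g$,
$$V_j^g(d^{j,B})\le\bar a_j-(1-\zeta)e(B)+\phi(g),\qquad V_j^g(d^j)\ge\bar a_j-\ell(d^j,g).\tag{7}$$

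For $i\ne j$, write $i\to j$ if $\widehat D_\lambda(W,R)\ge\gamma$ for some link $\lambda$ from $i$ to $j$. Define the random sets
$$A_i=\{j\ne i:i\to j\},\qquad B_j=\{i\ne j:i\not\to j\}.$$
Each ordered pair of users is counted exactly once in
$$(1-\zeta)\Big(\sum_ie_i\,e(A_i)+\sum_je_j\,e(B_j)\Big)=H.\tag{8}$$

*Missing channels cause loss.* Pass from $d^j$ to $d^{j,B_j}$ by changing one user at a time. This writes $V_j^{g_W}(d^j)-V_j^{g_W}(d^{j,B_j})$ as a sum of the strengths of at most $n$ distinct links from $B_j$ to $j$. Each has $\widehat D_\lambda(W,R)<\gamma$. The sum is therefore at most
$$n\gamma+\sum_{\lambda\in\Lambda}|\widehat D_\lambda(W,R)-D_\lambda(g_W)|.$$
By Lemma 8 and (7),
$$\mathbb E\ell(d^j,g_W)\ge(1-\zeta)\mathbb E\,e(B_j)-\mathbb E\phi(g_W)-n\gamma-|\Lambda|\xi .\tag{9}$$

*Open channels permit retaliation.* Let user $i$ transmit over $W$. Her true demands follow the script before $W$, follow the *codeword* in $W$, and equal 1 in period $b$. In period $b$, each $j\ne i$ reports $e_j$ if she heard on some link from $i$, and $\zeta e_j$ otherwise.

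If $i$ is truthful, she speaks. By Lemma 9, the profile in period $b$ is then $d^{i,A_i}$. By (7), her expected utility per round in that period is at most
$$\bar a_i-(1-\zeta)\mathbb E\,e(A_i)+\mathbb E\phi(g_b).$$
Suppose instead that she stays silent and then reports 1. Barring a false alarm, the profile in period $b$ is $d^i$. Her expected utility per round is at least
$$\bar a_i-\mathbb E\ell(d^i,g_b)-|\Lambda|\xi^2/\gamma^2.$$
In both runs $(\omega,R_{<b})$ has the reference law. The runs coincide before $W$, and silence costs at most $w$ during $W$. Hence
$$\mathbb E\ell(d^i,g_b)+\frac{\Gamma_{i,t_b}+w}{\tau_b}\ge(1-\zeta)\mathbb E\,e(A_i)-\mathbb E\phi(g_b)-|\Lambda|\xi^{2/3}.\tag{10}$$
Sum (9) with weights $e_j$ and (10) with weights $e_i$, and apply (8). ∎

**Part (a).** Take $\mu$ uniform, $t_b=T_0q^b$ and $W=\{1,\dots,m\}$. The rules $\mathbb Eg_W$ and $\mathbb Eg_{m+1}$ are induced by $(1/q)$-warm-ups beyond $T_0$. Also,
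$$w/\tau_{m+1}=1/(q-1),\qquad t_{m+1}/\tau_{m+1}=q/(q-1).$$
Apply Lemmas 10 and 12, and let $T_0$, $q$ and $m$ tend to infinity in that order. This gives the inequality.

For equality, fix $x\in[0,H]$ and toss one coin at the start. With probability $x/H$, use MMF in every round. Otherwise use the optimal random relay. MMF has zero loss and gives each user at least the smaller of her report and her entitlement. So this mechanism is fair and has $\mathsf{loss}\le(H-x)/2$.

Under the relay, lying gains nothing (Theorem 6). Under MMF, user $i$ never receives more than $\bar a_i$, so lying gains at most $\bar a_i-e_i=(1-\zeta)(1-e_i)$ per round. Thus $\sum_ie_i\,\mathsf{gain}_i\le x$. By the inequality just proved, both bounds are equalities.

**Part (b).** Here $\phi$ vanishes on every $g_b$. Set $\varepsilon=T^{-1/5}$ and $m=\lceil T^{4/5}\rceil$. Let $\mu$ give mass $(1-\varepsilon)e_j$ to each $d^j$, and spread the remaining mass $\varepsilon$ uniformly on $\Theta$.

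Use periods of one round, grouped into consecutive windows $W_1,\dots,W_Q$ of length $m$, where $T-m\le Qm<T$. Then $\xi^2\le2\cdot3^nT^{-3/5}$, so the last term in Lemma 12 is $O_n(T^{-1/5})$.

If the true demands are i.i.d. from $\mu$, the expected loss during $W_k$ is at least $(1-\varepsilon)m\,\mathbb E\bar\ell(g_{W_k})$. If $\mathbb E\bar\ell(g_{W_k})\ge H/2$ for all $k$, then $L_T\ge(1-\varepsilon)(T-m)H/2$, and we are done.

Otherwise let $k$ be the first index with $\mathbb E\bar\ell(g_{W_k})<H/2$. Merge rounds $km+1,\dots,T$ into one period $b$. Draw demands from $\mu$ until the end of $W_k$. Then draw $j$ independently with probability $e_j$, and use $d^j$ throughout period $b$. Averaging over these demand sequences,
$$L_T\ge(1-\varepsilon)(k-1)m\,H/2+(T-km)\,\mathbb E\bar\ell(g_b).$$
By Lemma 12, the last term is at least $(T-km)H/2-\bar\Gamma_T-m-O_n(T^{4/5})$. The claim follows. ∎

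## E Proofs of Results in Section 3.3

Fix a truthful user $i$ and arbitrary policies for the others. Let $\mathcal E_{it}$ be the following event: for every $I\in\mathcal I_t$ with $N_{it}(I)\ge1$, the average noise of her samples in $I$ is at most $\beta_t/\sqrt{N_{it}(I)}$ in absolute value.

**Lemma 13.** *We have $\sum_t\mathbb P(\mathcal E_{it}^c)\le\delta/n$. On $\mathcal E_{it}$, we have $\bar\eta_{it}\ge\eta_i$.*

*Proof.* If $\nu=0$, the events always hold. Otherwise, fix $I$ and $N$. Whether a sample falls in $I$ is determined before its noise is drawn. By the sub-Gaussian Azuma inequality, the sum of the first $N$ noise terms in $I$, stopped at round $t-1$, exceeds $\beta_t\sqrt N$ in absolute value with probability at most $2e^{-\beta_t^2/(2\nu^2)}$.

There are fewer than $2t$ intervals and at most $t$ values of $N$. Thus $\mathbb P(\mathcal E^c_{it})\le\delta/(2nt^2)$, and the first claim follows by summing.

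On $\mathcal E_{it}$, monotonicity gives $f_i(r_I)-\alpha_i\ge\psi_{it}(I)$. If $\psi_{it}(I)>0$, then $r_I>\eta_i$ and $\psi_{it}(I)\le M(r_I-\eta_i)$. So every term in (2) is at least $\eta_i$. ∎

**Lemma 14.** *For every $T$,*
$$\sum_{t\le T}\mathbf 1_{\mathcal E_{it}}(a_{it}-d_{it})^+\le1+51\,\beta_T\sqrt{MT/G^3}+36\,\frac MG\log_2(2T).$$

*Proof.* In rounds with $a_{it}>0$, write $x_t=a_{it}/v_{it}$. Then $x_t\le\bar\eta_{it}$ and $(a_{it}-d_{it})^+\le(x_t-\eta_i)^+$.

Fix $\Delta\in(0,1)$. Call $t\le T$ a *$\Delta$-round* if $\mathcal E_{it}$ holds and $x_t-\eta_i\in(\Delta,2\Delta]$. Choose a dyadic width
$$w\in\big(G\Delta/(8M),\,G\Delta/(4M)\big].$$
At most $8M/(G\Delta)$ rounds have $t<1/w$.

Consider a $\Delta$-round with $t\ge1/w$, and let $I\in\mathcal I_t$ be the interval of width $w$ containing $x_t$. Since $w\le\Delta/4$, we have $f_i\ge\alpha_i+3G\Delta/4$ on $I$. Suppose that $N_{it}(I)\ge\max\{1,16\beta_T^2/(G\Delta)^2\}$. Then
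$$\psi_{it}(I)\ge3G\Delta/4-2\beta_t/\sqrt{N_{it}(I)}\ge G\Delta/4\ge Mw .$$
This gives $\bar\eta_{it}\le l_I<x_t$, a contradiction.

Each $\Delta$-round adds a sample to its interval. So each interval accounts for at most $1+16\beta_T^2/(G\Delta)^2$ such rounds with $t\ge1/w$. At most $\Delta/w+2\le10M/G$ intervals are involved. Each $\Delta$-round contributes at most $2\Delta$, so together they contribute at most
$$\frac{36M}G+\frac{320M\beta_T^2}{G^3\Delta}.$$

Let $\Delta_0=\max\{1/T,\ \beta_T\sqrt{640M/(G^3T)}\}$, and sum over the scales $\Delta=2^k\Delta_0<1$ with $k\ge0$. There are at most $\log_2(2T)$ of them. The rounds with $x_t-\eta_i\le\Delta_0$ contribute at most $T\Delta_0$. The total is at most
$$T\Delta_0+\frac{640M\beta_T^2}{G^3\Delta_0}+\frac{36M}G\log_2(2T),$$
and the claim follows because $2\sqrt{640}<51$. ∎

**Proof of Theorem 6.**

**Efficiency.** Let everyone be truthful, and consider a round in which all the events $\mathcal E_{it}$ hold. Every claim is then at least the true demand. By Lemma 7, the total allocated is at least what the relay would allocate on the true demands. Since $\min(a_i,d_i)=a_i-(a_i-d_i)^+$,
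$$\ell(d_t,a_t)\le\ell_\sigma(d_t)+\sum_i(a_{it}-d_{it})^+ .$$
By Lemma 13, the expected number of other rounds is at most $\delta$, and each has loss at most 1. Sum over $t$, and apply Lemma 14 and $\mathbb E_\sigma\ell_\sigma(d_t)\le\ell^\star$.

**Fairness.** Let $c_{it}\ge e_i$ be the amount available to user $i$ in round $t$. On $\mathcal E_{it}$, a truthful user receives at least $\min(c_{it},d_{it})$. Her utility is then exactly $u_i(c_{it},d_{it})\ge u_i(e_i,d_{it})$. By Lemma 13, this holds in all rounds with probability at least $1-\delta$. It fails in at most $\delta$ rounds in expectation, so $\Phi_T\le\delta$.

**Strategy-proofness.** Couple the truthful and deviating executions by using the same order and the same random sources for the other users. The allocations of $i$'s predecessors depend only on their own reports. Their reports depend only on their own allocations and random sources. By induction on $t$, the sequence $(c_{it})_t$ is the same under every policy of user $i$.

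No policy can therefore earn more than $u_i(c_{it},d_{it})$ in round $t$. The truthful policy earns exactly this on $\mathcal E_{it}$. Lemma 13 gives both the high-probability statement and $\Gamma_{iT}\le\delta$.

With known demands, the same arguments apply with no failure events and no over-allocation. ∎
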